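# Self-normalized Change-Point Inference for Nonlinear Time Series without Growth Conditions on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-normalized U-statistic test of Wang, Zhu, Volgushev and Shao (2022) for a mean shift in high dimensions. Its null limit is known for independent data, and for linear processes with geometrically decaying coefficients, eight moments and a growth condition on the dimension $p$. We obtain the same limit for nonlinear causal processes, under a summability condition on $2+\varepsilon$ moments of inner products that contains both earlier settings. Under this condition, the underlying two-parameter process has its Gaussian limit if and only if the long-run covariance has no dominant eigenvalue and an explicit bias vanishes. For dependence coefficients of order $u^{-1-\alpha}$, the resulting range $p=o(n^{2\alpha})$ has a sharp exponent. We then remove this restriction by subtracting the time-reversed statistic. The new test has a pivotal limit however fast $p$ grows and however slowly the summable dependence decays. It detects changes of the same order as the original test, and for a broad class of models it needs no trimming.

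## 1. Introduction

Let $Y_t=\mu_t+X_t$, $t=1,\dots,n$, be observations in $\mathbb R^p$, where the means $\mu_t$ are deterministic and $\{X_t\}$ is centered and stationary. We consider the testing problem
$$
\mathcal H_0:\mu_1=\dots=\mu_n\qquad\text{versus}\qquad \mathcal H_1:\mu_1=\dots=\mu_k\ne\mu_{k+1}=\dots=\mu_n\ \text{ for some }k.
$$
For fixed $p$, Shao and Zhang (2010) showed that self-normalization (SN) gives a pivotal test without estimating the long-run covariance matrix $\Gamma$. For growing $p$, coordinatewise maxima (Jirak, 2015) suit sparse changes. Sums of squares (Horváth and Hušková, 2012) suit dense changes, which are our concern.

The closest work is Wang, Zhu, Volgushev and Shao (2022), henceforth WZVS. They combine SN with the U-statistic of Chen and Qin (2010). To reduce the bias caused by serial dependence, they discard all inner products $Y_i^TY_j$ with $|i-j|\le\tau$. Their Theorem 3.4 gives the null limit for independent data, and their Theorem 4.4 gives it for linear processes with geometric decay. They leave open the extension to nonlinear processes and the choice of $\tau$.

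Several other results cover related ground. For independent data, Döbler, Kasprzak and Peccati (2022) give functional limit theorems for U-processes with general kernels. Wang and Shao (2020) treat the one-sample problem for nonlinear series under geometric moment contraction. Gao, Wang and Shao (2023) use sample splitting to allow strong factors; their high-dimensional errors are linear with geometric decay, and $p$ is tied to the trimming. Li et al. (2024) and Wu (2026) approximate moving-sum statistics under polynomial decay, with error bounds that involve the dimension or an effective rank. Li et al. (2019) and Wang, Zhou, Liu and Feng (2026) estimate the bias from a limited number of lags. The latter paper obtains a one-parameter functional limit for nonlinear series with sub-Gaussian tails, bounded eigenvalues and cumulant conditions up to order eight. Outside the $m$-dependent case, it requires dependence decaying like $\exp(-cu^{\varkappa})$ and $\log p=o(n^{\varkappa/8})$.

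This paper makes three contributions.

1. We prove weak convergence of the centered two-parameter U-statistic process for nonlinear causal series, with no decay rate and no relation between $p$ and $n$. Within this class, we give necessary and sufficient conditions for the Gaussian limit, with and without centering. Theorems 3.4 and 4.4 of WZVS follow as special cases.
2. We find the sharp exponent for the growth of $p$ that the WZVS test tolerates under polynomial decay. Beyond it, the statistic can converge to a constant, even under diverging signals.
3. We show that a time-reversal correction has a pivotal null limit with no condition on the bias. This gives a valid and consistent test in the range where the WZVS test fails.

Section 2 defines the statistics, Section 3 states the results and Section 4 concludes. All proofs are in the supplement that follows the references.

We write $|x|$ for the Euclidean norm, $\|Z\|_q=(E|Z|^q)^{1/q}$ and $Z^\circ=Z-EZ$. The spectral and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$, and $\#A$ is the cardinality of $A$. A prime on a random object denotes an independent copy. The symbol $\rightsquigarrow$ denotes weak convergence in $\ell^\infty([0,1]^2)$. Constants $C$ do not depend on $n$ or $p$.

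## 2. Test statistics for high-dimensional time series

Throughout, $\tau=\tau_n\ge0$ is an integer with $\tau/n\to\eta\in[0,1/6)$. The choice $\tau=0$ is allowed.

### 2.1. The trimmed statistic

For $1\le l\le k\le m\le n$, let
$$
D(k;l,m)=\sum_{\substack{l\le i,i'\le k\\ |i-i'|>\tau}}\ \sum_{\substack{k+\tau<j,j'\le m\\ |j-j'|>\tau}}(Y_i-Y_j)^T(Y_{i'}-Y_{j'}),
$$
where empty sums are zero. For an array $F(k;l,m)$, put
$$
W_F(k)=\frac1n\sum_{t=1}^kF(t;1,k)^2+\frac1n\sum_{t=k+1}^nF(t;k+1,n)^2 .
$$
With the convention $x/0=\infty$, the statistic of WZVS is
$$
T_n=\max_{3\tau+4\le k\le n-3\tau-4}\frac{D(k;1,n)^2}{W_D(k)}.
$$
For $\tau=0$ this is their statistic for independent data.

### 2.2. Correction by time reversal

Under $\mathcal H_0$, the mean of $D$ is a linear combination of the numbers $\gamma(j)=EX_0^TX_j$ with $j>\tau$. These grow with $p$, so trimming need not make them negligible.

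Let $D^{\leftarrow}(k;l,m)$ be obtained from $D(k;l,m)$ by replacing every $Y_i$ with $Y_{l+m-i}$, and set $R=D-D^{\leftarrow}$. Reversal preserves $|i-j|$, and $EX_i^TX_j=\gamma(|i-j|)$. Hence
$$
E\,R(k;l,m)=0\quad\text{under }\mathcal H_0. \tag{2.1}
$$
This holds for every stationary series with finite variance, whether or not it is time reversible. Choosing a quadratic form so that a nuisance drops out of its mean is a familiar device; Liu et al. (2025), for instance, use it with the roles of the mean and the autocovariance exchanged.

Reversal can also cancel a change at the center of the segment. We therefore let the endpoints vary, and define
$$
\widetilde T_n=\max_{3\tau+4\le k\le n-3\tau-4}\frac{\max_{m\ge k}R(k;1,m)^2\ \vee\ \max_{l\le k}R(k;l,n)^2}{W_R(k)} .
$$
For $\tau=0$ and $k<m$, we have simply $R(k;l,m)=D(k;l,m)-D(l+m-k-1;l,m)$, and $\widetilde T_n$ has no tuning parameter.

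## 3. Theoretical properties

Let $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ be centered and square integrable, with i.i.d. innovations $\epsilon_t$. The dimension, the map $g$ and the law of $\epsilon_0$ may depend on $n$. Put $\mathcal G_s=\sigma(\epsilon_s,\epsilon_{s+1},\dots)$ and
$$
X_t^{[u]}=E(X_t\mid\mathcal G_{t-u})-E(X_t\mid \mathcal G_{t-u+1}),\qquad u\ge0 .
$$
Then $X_t=\sum_{u\ge0}X_t^{[u]}$ in $L^2$. For a linear process $\sum_u\Psi_u\epsilon_{t-u}$, we have $X_t^{[u]}=\Psi_u\epsilon_{t-u}$. In general, Jensen's inequality bounds the norms of $X_t^{[u]}$ and of its coordinates by the physical dependence measures of Wu (2005).

Fix $q>2$. We measure dependence through inner products:
$$
\theta(u,v)=\sup_{w}\Big\|\sum_{|j|>\tau}w_j\big(X_0^{[u]T}X_j^{[v]}\big)^\circ\Big\|_q,\qquad \Theta(h)=\sum_{u\vee v\ge h}\theta(u,v).
$$
The supremum is over finitely supported real sequences with $\sum_j w_j^2\le1$. Taking $w$ supported at one distant point shows that
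$$
\vartheta(u,v):=\big\|X_0^{[u]T}X_0'^{[v]}\big\|_q\le\theta(u,v).
$$
If $\sum_{u,v}\vartheta(u,v)<\infty$, the long-run covariance $\Gamma=\lim_{L\to\infty}L^{-1}\mathrm{Cov}(X_1+\dots+X_L)$ exists (Lemma S1). We write $\sigma=\|\Gamma\|_F$ and assume $\sigma>0$.

**Assumption 3.1.**

- **A.1** For some $q>2$ and some positive integers $h=h_n=o(n)$, we have $\Theta(0)=O(\sigma)$ and $\Theta(h)=o(\sigma)$.
- **A.2** $\mathrm{tr}(\Gamma^4)=o(\sigma^4)$; equivalently, $\|\Gamma\|_{op}=o(\sigma)$.

The bias is measured by
$$
\beta_n=\frac1{n\sigma}\max_{N\le n}\Big|\sum_{j=\tau+1}^N(N-j)\gamma(j)\Big|\le\frac1\sigma\sum_{j>\tau}|\gamma(j)| .
$$

The next result verifies A.1 in three classes of models. The nonnegative sequences $(\pi_u)$ and $(\varrho_l)$ in it do not depend on $n$, and $\sum_u\pi_u<\infty$.

**Proposition 3.2.**

**(i) General causal processes.** *Let $d_u=\|X_0^{[u]}\|_{2q}$. Suppose that A.1 holds with $\vartheta$ in place of $\theta$, and that $\sum_{u\vee v>\tau}d_ud_v=o(\sigma)$, where $0\cdot\infty=0$. Then A.1 holds and $\beta_n\to0$.*

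**(ii) Filtered nonlinear components.** *Let $X_t=\sum_{a\ge0}\Psi_a\xi_{t-a}$ with matrices $\Psi_a$. Suppose that the coordinates of $\xi_t$ are centered causal processes driven by mutually independent innovation sequences, with $\|\xi_{0,k}^{[u]}\|_{2q}\le\pi_u$. Put $s_a=\|\Psi_a\Psi_a^T\|_F^{1/2}$. If $\sum_a s_a=O(\sigma^{1/2})$ and $\sum_{a\ge h}s_a=o(\sigma^{1/2})$ for some $h=o(n)$, then A.1 holds for every choice of $\tau$.*

**(iii) Interacting coordinates.** *Let $\epsilon_t=(\epsilon_{t,l})_{l\in\mathbb Z}$ have independent entries, and let $\|X_{0,k}^{[u]}\|_{2q}\le\pi_u$. Suppose that replacing the sequence $(\epsilon_{t,l})_{t\in\mathbb Z}$ by an independent copy changes $X_{0,k}$ by at most $\varrho_{k-l}$ in $L^{2q}$. If $\sum_{u,l}\min(\pi_u,\varrho_l)<\infty$ and $p=O(\sigma^2)$, then A.1 holds for every choice of $\tau$.*

**Remark 3.3 (Discussion of assumptions).** Parts (ii) and (iii) need only $4+\varepsilon$ moments and place no upper bound on $p$. The memory may also grow with $n$. For example, (ii) covers $X_t=\rho_nX_{t-1}+\epsilon_t$ with $\epsilon_t\sim N(0,I_p)$ whenever $\rho_n\ge0$ and $n(1-\rho_n)\to\infty$.

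With $\tau=0$, A.1 requires inner products at short lags to fluctuate on the scale $\sigma$. This can fail if all coordinates share a random scale. Part (i) shows how trimming deals with such models. If each coordinate of $X_0^{[u]}$ has $L^{2q}$ norm at most $C(1+u)^{-1-\alpha}$ and $p=O(\sigma^2)$, the condition on $d_u$ holds for $p=o(\tau^{2\alpha})$.

The value $q=2$ cannot be admitted. Take $X_t=nb_tN_t$, with independent $b_t\sim\mathrm{Bernoulli}(n^{-2})$ and $N_t\sim N(0,I_p)$, and let $p\to\infty$. Assumption 3.1 then holds with $q=2$, yet $X_1=\dots=X_n=0$ with probability tending to one.

**Remark 3.4 (Comparison with WZVS).** Theorem 4.4 of WZVS assumes A.2, $\tau=\lfloor\eta n\rfloor$ with $\eta>0$, and $X_t=\sum_u\Psi_u\epsilon_{t-u}$, where:

- the absolute row and column sums of $\Psi_u$ are at most $C\rho^u$ for some $\rho<1$;
- the coordinates of $\epsilon_0$ have uniformly bounded eighth moments;
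- the absolute values of the joint cumulants of order $j$ of $\epsilon_0$ sum to $O(\sigma^j)$, for $2\le j\le6$;
- $p^6\rho^\tau=O(\sigma^6)$.

Their Theorem 3.4 assumes A.2, $\tau=0$ and i.i.d. $X_t$ whose squared joint cumulants of order $j$ sum to $O(\sigma^j)$, for $2\le j\le6$. Each set of conditions implies those of Proposition 3.2(i); see Section S6.

### 3.1. Properties of the sequential U-statistic process

For $a,b\in[0,1]$, let
$$
A_n(a,b)=\{(i,j)\in\mathbb Z^2:i>na,\ j\le nb,\ j-i>\tau\},\qquad S_n(a,b)=\frac1{n\sigma}\sum_{(i,j)\in A_n(a,b)}X_i^TX_j .
$$
Note that $\beta_n=\sup_{a,b}|ES_n(a,b)|=\sup_b|ES_n(0,b)|$.

Let $\mathbb W$ be standard Gaussian white noise on $\mathcal T=\{(s,t)\in[0,1]^2:t-s>\eta\}$. Let $S$ be the continuous version of $S(a,b)=\mathbb W\{(s,t)\in\mathcal T:s>a,\ t\le b\}$, so that
$$
\mathrm{Cov}\{S(a_1,b_1),S(a_2,b_2)\}=\tfrac12(b_1\wedge b_2-a_1\vee a_2-\eta)_+^2 .
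$$

**Theorem 3.5.** *Let A.1 hold.*

1. *$S_n^\circ\rightsquigarrow S$ if and only if A.2 holds.*
2. *$S_n\rightsquigarrow S$ if and only if A.2 holds and $\beta_n\to0$.*

### 3.2. Properties of the tests

Let $\nu_{a,b}(s)$ be the Lebesgue measure of $\{x\in(a,b]:|x-s|>\eta\}$. For $0\le a\le r\le b\le1$ and $t-s>\eta$, define
$$
\begin{aligned}
\kappa_{r;a,b}(s,t)={}&(b-r-2\eta)_+^2\,\mathbf 1\{s>a,\ t\le r\}+(r-a-\eta)_+^2\,\mathbf 1\{s>r+\eta,\ t\le b\}\\
&-\nu_{a,r}(s)\,\nu_{r+\eta,b}(t)\,\mathbf 1\{a<s\le r,\ r+\eta<t\le b\},\\
\widetilde\kappa_{r;a,b}(s,t)={}&\kappa_{r;a,b}(s,t)-\kappa_{r;a,b}(a+b-t,\,a+b-s).
\end{aligned}
$$
Set $G(r;a,b)=\int\kappa_{r;a,b}\,d\mathbb W$ and $\widetilde G(r;a,b)=\int\widetilde\kappa_{r;a,b}\,d\mathbb W$. For a continuous function $F(r;a,b)$, put
$$
V_F(r)=\int_0^rF(u;0,r)^2du+\int_r^1F(u;r,1)^2du,
$$
$$
\Phi(F)=\sup_{3\eta\le r\le1-3\eta}\frac{F(r;0,1)^2}{V_F(r)},\qquad
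\widetilde\Phi(F)=\sup_{3\eta\le r\le1-3\eta}\frac{\sup_{b\ge r}F(r;0,b)^2\vee\sup_{a\le r}F(r;a,1)^2}{V_F(r)} .
$$

**Theorem 3.6.** *Let Assumption 3.1 and $\mathcal H_0$ hold.*

1. *If $\beta_n\to0$, then $T_n\xrightarrow{\mathcal D}T(\eta):=\Phi(G)$.*
2. *With no condition on $\beta_n$, $\widetilde T_n\xrightarrow{\mathcal D}\widetilde T(\eta):=\widetilde\Phi(\widetilde G)$.*

*Both limits are almost surely finite, and their laws depend only on $\eta$.*

The variable $T(\eta)$ is the limit found by WZVS, and $T(0)$ is their limit for independent data. Our kernel agrees with the expansion in their supplement. In the display of their Theorem 4.4, the terms in $U_2,U_3,U_4$ appear to have a misprinted sign.

To study power, let
$$
\mu_t=\mu+\delta_n\mathbf 1\{t>\lfloor n\phi\rfloor\},\qquad \phi\in(3\eta,1-3\eta),\qquad c_n=n|\delta_n|^2/\sigma. \tag{3.1}
$$
Let $\Delta(r;a,b)$ and $\widetilde\Delta(r;a,b)$ be the Lebesgue integrals of $\kappa_{r;a,b}$ and $\widetilde\kappa_{r;a,b}$ over $\mathcal T\cap\{s>\phi\}$.

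**Theorem 3.7.** *Let Assumption 3.1 and (3.1) hold.*

1. *If $c_n\to\infty$, then $\widetilde T_n\to\infty$ in probability.*
2. *If $c_n\to c\in[0,\infty)$, then $\widetilde T_n\xrightarrow{\mathcal D}\widetilde\Phi(\widetilde G+c\widetilde\Delta)$.*

*If also $\beta_n\to0$, both statements hold for $T_n$, with limit $\Phi(G+c\Delta)$ in the second.*

Thus $\widetilde T_n$ is consistent under the same signal condition as in WZVS, whatever the size of the bias.

### 3.3. The critical dimension under polynomial decay

**Theorem 3.8.** *Let $\alpha>0$, $p\to\infty$ and $X_t=\sum_{u\ge0}(1+u)^{-1-\alpha}\epsilon_{t-u}$ with $\epsilon_t\sim N(0,I_p)$. Then Assumption 3.1 holds for every choice of $\tau$. Suppose that $\eta\in(0,1/6)$.*

1. *If $p=o(n^{2\alpha})$, then $T_n\xrightarrow{\mathcal D}T(\eta)$ under $\mathcal H_0$, and this limit is not constant.*
2. *If $p/n^{2\alpha}\to\infty$, then $T_n$ converges in probability to a finite constant $t^*(\alpha,\eta)$. This holds under $\mathcal H_0$ and under every alternative (3.1) with $c_n=o(\sqrt p\,n^{-\alpha})$.*

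For example, take $\alpha=1/4$ and $p=n$. For every $\eta\in(0,1/6)$, the statistic $T_n$ has the same constant limit under the null and under alternatives with $1\ll c_n\ll n^{1/4}$. In the same model, $\widetilde T_n$ with $\tau=0$ has a pivotal null limit and diverges under all these alternatives.

## 4. Summary and Conclusion

The null limit of WZVS extends to nonlinear processes with merely summable dependence. Under A.1, the only obstructions to the Gaussian process limit are a dominant eigenvalue of $\Gamma$ and the bias $\beta_n$. Trimming controls the bias up to a critical dimension, while time reversal cancels it in every dimension.

Some questions remain. Our results are asymptotic, and we have neither tabulated $\widetilde T(\eta)$ nor studied finite samples. The two tests detect changes of the same order, but we have not compared their local power functions. Finally, A.2 excludes the strong factors allowed by Gao, Wang and Shao (2023), and mixing processes without a causal representation are not covered.

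## References

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 75–94.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Döbler, C., Kasprzak, M. and Peccati, G. (2022). Functional convergence of sequential U-processes with size-dependent kernels. *Ann. Appl. Probab.* 32. arXiv:1912.02705.

Gao, H., Wang, R. and Shao, X. (2023). Dimension-agnostic change point detection. arXiv:2303.10808.

Horváth, L. and Hušková, M. (2012). Change-point detection in panel data. *J. Time Series Anal.* 33, 631–648.

Jirak, M. (2015). Uniform change point tests in high dimension. *Ann. Statist.* 43, 2451–2483.

Li, J., Chen, L., Wang, W. and Wu, W. B. (2024). $\ell^2$ inference for change points in high-dimensional time series via a two-way MOSUM. *Ann. Statist.* 52. arXiv:2208.13074.

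Li, J., Xu, M., Zhong, P.-S. and Li, L. (2019). Change point detection in the mean of high-dimensional time series data under dependence. Preprint.

Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statist. Sinica* 23, 1257–1272.

Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

Móricz, F. (1977). Moment inequalities for the maximum of partial sums of random fields. *Acta Sci. Math. (Szeged)* 39, 353–366.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. *J. Amer. Statist. Assoc.* 105, 1228–1240.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2728–2758.

Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via self-normalization. *Ann. Statist.* 50, 781–806. Theorem numbers refer to the arXiv version.

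Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

---

# Supplement: Proofs

## S1. Properties of causal processes

The vector $X_t^{[u]}$ is a function of $\epsilon_{t-u},\dots,\epsilon_t$, and $E(X_t^{[u]}\mid\mathcal G_{t-u+1})=0$. For fixed $u$, these vectors are therefore reverse martingale differences in $t$. Liu, Xiao and Wu (2013) use this structure for partial sums; we apply it to inner products.

We use the following consequence of the inequalities of Burkholder (1988), Doob and Minkowski. For $r\ge2$ and forward or reverse martingale differences $\xi_i$ in a Euclidean space,
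$$
\Big\|\max_k\Big|\sum_{i\le k}\xi_i\Big|\Big\|_r\le C_r\Big(\sum_i\|\xi_i\|_r^2\Big)^{1/2}, \tag{S.1}
$$
where $C_r$ does not depend on the dimension.

The following four lemmas are proved in Section S7.

**Lemma S1.** *If $\sum_{u,v}\vartheta(u,v)<\infty$, then $\Gamma$ exists. If A.1 holds and $h/L\to0$, the covariance matrices of $L^{-1/2}\sum_{t=1}^LX_t$ and $L^{-1/2}\sum_{t=1}^L\sum_{u<h}X_t^{[u]}$ are both within $o(\sigma)$ of $\Gamma$ in Frobenius norm.*

**Lemma S2.** *For a finite set $A\subset\{(i,j)\in\mathbb Z^2:j-i>\tau\}$, let*
$$
Q_{uv}(A)=\sum_{(i,j)\in A,\ i-u\ne j-v}X_i^{[u]T}X_j^{[v]} .
$$
*Every summand has mean zero, and $\|Q_{uv}(A)\|_q\le C\{\theta(u,v)+\theta(v,u)\}(\#A)^{1/2}$.*

**Lemma S3.** *Let $B$ be a box in $\mathbb Z$ or $\mathbb Z^2$. If $q>2$ and $\|\sum_{x\in P}\xi_x\|_q\le M(\#P)^{1/2}$ for all boxes $P\subset B$, then*
$$
\Big\|\max_{P\subset B}\Big|\sum_{x\in P}\xi_x\Big|\Big\|_q\le C_qM(\#B)^{1/2}.
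$$

**Lemma S4.** *Under Assumption 3.1, $\max_{k\le n}|\sum_{t=1}^ke^TX_t|=o_P(\sqrt{n\sigma})$ for any deterministic unit vectors $e=e_n$.*

## S2. Proof of Theorem 3.5

Decreasing $q$ preserves A.1, so assume $q\le3$. Steps 1–4 use only A.1. Put $Q(A)=\sum_{u,v}Q_{uv}(A)$. This is additive in $A$, and Lemma S2 gives
$$
\|Q(A)\|_q\le C\sigma(\#A)^{1/2}. \tag{S.2}
$$

**Step 1: Reduction to $Q$.** Expand $X_i$ and $X_j$ into their components. The partial sums over $u,v<H$ of the inner products converge in $L^1$ as $H\to\infty$. Hence
$$
n\sigma S_n^\circ(a,b)=Q(A_n(a,b))+\sum_{v-u>\tau}\ \sum_{i:\,(i,i+v-u)\in A_n(a,b)}\zeta_i^{uv},\qquad \zeta_i^{uv}=\big(X_i^{[u]T}X_{i+v-u}^{[v]}\big)^\circ .
$$
The inner sum is over a subinterval of $\{1,\dots,n\}$. The variable $\zeta_i^{uv}$ depends only on $\epsilon_{i-u},\dots,\epsilon_{i-u+v}$, and $\|\zeta_i^{uv}\|_2\le\theta(u,v)$.

If $v<h$, split the indices $i$ into residue classes modulo $h$. Each class has at most $2n/h$ independent centered terms. By (S.1), the supremum of the inner sum over $(a,b)$ has $L^2$ norm at most $C\sqrt{nh}\,\theta(u,v)$. If $v\ge h$, it has norm at most $n\theta(u,v)$. Therefore
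$$
\Big\|\sup_{a,b}\big|n\sigma S_n^\circ(a,b)-Q(A_n(a,b))\big|\Big\|_2\le C\sqrt{nh}\,\Theta(0)+n\Theta(h)=o(n\sigma). \tag{S.3}
$$

**Step 2: Equicontinuity.** Put $\xi_{ij}=Q(\{(i,j)\})$ if $j-i>\tau$, and $\xi_{ij}=0$ otherwise. Fix an integer $J$ and split $\{1,\dots,n\}$ into $J$ intervals with lengths between $n/(2J)$ and $2n/J$. This gives $J$ horizontal and $J$ vertical strips in $\{1,\dots,n\}^2$.

Suppose $|a_1-a_2|\vee|b_1-b_2|\le1/(4J)$. For large $n$, the difference $Q(A_n(a_1,b_1))-Q(A_n(a_2,b_2))$ is a signed sum of at most four box sums of $\xi_{ij}$, each box lying in one strip. By (S.2) and Lemma S3, the supremum of these differences has $L^q$ norm at most
$$
C(2J)^{1/q}\sigma(2n^2/J)^{1/2}\le CJ^{1/q-1/2}\,n\sigma .
$$
Since $q>2$, this and (S.3) show that $S_n^\circ$ is asymptotically uniformly equicontinuous in probability.

**Step 3: Independent blocks.** Let $L=\lceil\sqrt{nh}\,\rceil$ and $K=\lfloor n/(L+h)\rfloor$. Then $h/L\to0$, $K\to\infty$ and $KL/n\to1$. For $1\le x\le K$, put
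$$
B_x=(x-1)(L+h)+\{1,\dots,L\},\qquad Z_x=L^{-1/2}\sum_{t\in B_x}\sum_{u<h}X_t^{[u]} .
$$
The $Z_x$ are i.i.d. By Lemma S1, their covariance $\Sigma$ satisfies $\|\Sigma-\Gamma\|_F=o(\sigma)$. Lemma S2, applied to two intervals of length $L$ at distance greater than $\tau\vee h$, gives
$$
\|Z_1^TZ_2\|_q\le C\sigma. \tag{S.4}
$$

For $A=A_n(a,b)$, let $A^*$ be the union of the squares $B_x\times B_y$ contained in $A$. Then $\#(A\setminus A^*)=O(nL+n^2h/L)=o(n^2)$. By Lemma S2,
$$
\Big\|Q(A)-\sum_{u,v<h}Q_{uv}(A^*)\Big\|_q\le o(n)\Theta(0)+Cn\Theta(h)=o(n\sigma).
$$
On $A^*$ we have $j-i>h$, so the restriction $i-u\ne j-v$ holds automatically for $u,v<h$. For finitely many fixed points $(a_k,b_k)$ and reals $\alpha_k$, it follows that
$$
\sum_k\alpha_kS_n^\circ(a_k,b_k)=U(Z)+o_P(1),\qquad U(z)=\frac1\sigma\sum_{x<y}\omega_{xy}z_x^Tz_y,
$$
where $\omega_{xy}=\omega_{yx}=(L/n)\sum_k\alpha_k\mathbf 1\{B_x\times B_y\subset A_n(a_k,b_k)\}$ for $x<y$. Counting lattice points gives
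$$
|\omega_{xy}|\le C/K,\qquad \sum_{x<y}\omega_{xy}^2\to\varsigma^2:=\mathrm{Var}\Big\{\sum_k\alpha_kS(a_k,b_k)\Big\}.
$$

**Step 4: Gaussian replacement.** We use Lindeberg's method, as Xu, Zhang and Wu (2014) do for independent vectors. Let $N_1,\dots,N_K$ be i.i.d. $N(0,\Sigma)$, independent of the $Z_x$. If $V$ is independent of $(Z_1,N_1)$, conditional Jensen gives
$$
\|V^TN_1\|_q=C\|(V^T\Sigma V)^{1/2}\|_q\le C\|V^TZ_1\|_q .
$$
So (S.4) remains true when one or both vectors are replaced by their Gaussian counterparts.

Replace the $Z_x$ by the $N_x$ one at a time. At step $x$, write $U=U_0+z_x^TH$, where $H=\sigma^{-1}\sum_{y\ne x}\omega_{xy}z_y$ and $U_0$ does not involve $z_x$. Given $z_x$, the terms of $z_x^TH$ are independent and centered. By (S.1), both $Z_x^TH$ and $N_x^TH$ have $L^q$ norm at most $CK^{-1/2}$.

Given $(U_0,H)$, these two variables have the same mean and variance. Since $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^q$, summing over the $K$ steps gives
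$$
|Ee^{\mathrm itU(Z)}-Ee^{\mathrm itU(N)}|\le C|t|^qK^{1-q/2}\to0 .
$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma/\sigma$. Then $\sum_j\lambda_j^2\to1$, and A.2 is equivalent to $\lambda_1\to0$. Diagonalizing $\Sigma$ gives
$$
U(N)\overset{\mathcal D}{=}\sum_{j=1}^p\lambda_j\chi_j,\qquad\chi_j=\tfrac12g_j^T\Omega g_j. \tag{S.5}
$$
Here the $g_j$ are i.i.d. $N(0,I_K)$, and $\Omega=(\omega_{xy})$ has zero diagonal.

**Step 5: Proof of part 1.** The $\chi_j$ are i.i.d. and centered, with variance tending to $\varsigma^2$ and bounded fourth moment. Under A.2 we have $\sum_j\lambda_j^4\to0$, so Lyapunov's theorem gives $U(N)\xrightarrow{\mathcal D}N(0,\varsigma^2)$. With Steps 2–4, this proves $S_n^\circ\rightsquigarrow S$.

Conversely, suppose $S_n^\circ\rightsquigarrow S$, and apply Steps 3 and 4 to $S_n^\circ(0,1)$. Then $U(N)$ has a normal limit. Centered Gaussian quadratic forms with bounded variance have bounded moments of every order, so the fourth cumulant of $U(N)$ tends to zero. By (S.5), this cumulant is $3\,\mathrm{tr}(\Omega^4)\sum_j\lambda_j^4$. Since
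$$
\|\Omega\|_{op}\ge K^{-1}\sum_{x\ne y}\omega_{xy}\to(1-\eta)^2>0,
$$
we obtain $\lambda_1\to0$.

**Step 6: Proof of part 2.** Sufficiency follows from part 1. Suppose that $S_n\rightsquigarrow S$, and choose $b_n$ with $|ES_n(0,b_n)|=\beta_n$. By (S.2) and (S.3), $S_n^\circ(0,b_n)$ is bounded in $L^2$. Since $S_n(0,b_n)$ is tight, $\beta_n$ is bounded.

Take any subsequence along which $b_n\to b$ and $ES_n(0,b_n)\to e$. Along it, $S_n^\circ(0,b_n)\xrightarrow{\mathcal D}S(0,b)-e$. Uniform integrability forces $e=0$. Hence $\beta_n\to0$ and $S_n^\circ\rightsquigarrow S$, and A.2 follows from part 1. $\square$

## S3. Proof of Theorem 3.6

The statistics are invariant under a common shift, so take $\mu_1=0$ from now on. Let $\widehat S_n$ be defined like $S_n$, with $Y$ in place of $X$.

**Step 1: The statistics as functionals of $\widehat S_n$.** For a function $f$ on $[0,1]^2$, put
$$
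f\big((a_1,a_2]\times(b_1,b_2]\big)=f(a_1,b_2)-f(a_2,b_2)-f(a_1,b_1)+f(a_2,b_1),
$$
and extend this additively to finite unions of rectangles. Given $a\le r\le b$, let
$$
r^+=(r+\eta)\wedge b,\qquad I_x=(a,r]\setminus(x-\eta,x+\eta],\qquad J_y=(r^+,b]\setminus(y-\eta,y+\eta].
$$
Define
$$
\mathcal Lf(r;a,b)=(b-r-2\eta)_+^2f(a,r)+(r-a-\eta)_+^2f(r^+,b)-\int_a^r\!\!\int_{r^+}^bf(I_x\times J_y)\,dy\,dx .
$$
Let $\mathcal L^{\leftarrow}f(r;a,b)$ be the same expression with $f(x,y)$ replaced by $f(a+b-y,a+b-x)$, and put $\widetilde{\mathcal L}=\mathcal L-\mathcal L^\leftarrow$. These linear maps are bounded in the supremum norm and preserve continuity and Hölder continuity. By the stochastic Fubini theorem, $\mathcal LS=G$ and $\widetilde{\mathcal L}S=\widetilde G$.

Now let $I=\{l,\dots,k\}$ and $J=\{k+\tau+1,\dots,m\}$. Let $n_I$ and $n_J$ count the ordered pairs at distance greater than $\tau$ in these sets. Expanding the product in $D$ gives
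$$
\frac{D(k;l,m)}2=n_J\sum_{\substack{i,j\in I\\ j-i>\tau}}Y_i^TY_j+n_I\sum_{\substack{i,j\in J\\ j-i>\tau}}Y_i^TY_j-\sum_{i'\in I,\,j'\in J}\ \sum_{\substack{i\in I\\|i-i'|>\tau}}\ \sum_{\substack{j\in J\\|j-j'|>\tau}}Y_i^TY_j .
$$
Every pair in $I\times J$ has $j-i>\tau$. Thus $D/(2n^3\sigma)=\mathcal L_n\widehat S_n$ for a deterministic linear map $\mathcal L_n$. This map is obtained from $\mathcal L$ by replacing the integral with a Riemann sum and perturbing the arguments and coefficients by $O(n^{-1}+|\tau/n-\eta|)$. Likewise, $R/(2n^3\sigma)=\widetilde{\mathcal L}_n\widehat S_n$.

Consequently, if $f_n\to f$ uniformly and $f$ is continuous, then
$$
\max_{l\le k\le m}\big|\mathcal L_nf_n(k;l,m)-\mathcal Lf(k/n;l/n,m/n)\big|\to0, \tag{S.6}
$$
and the same holds for $\widetilde{\mathcal L}_n$. If also $\inf_rV_{\mathcal Lf}(r)>0$, the ratio defining $T_n$, computed from $\mathcal L_nf_n$, converges to $\Phi(\mathcal Lf)$. The analogous statement holds for $\widetilde T_n$.

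**Step 2: The denominators are positive.** Let $F$ be $G$ or $\widetilde G$. We claim that
$$
\inf_{0\le r\le1}V_F(r)>0\quad\text{almost surely}. \tag{S.7}
$$
By continuity and compactness, it suffices to show that each $r_0\in[0,1]$ has a neighborhood on which $V_F$ almost surely has no zero. Take $(a,b)=(0,r)$ if $r_0\ge1/2$, and $(a,b)=(r,1)$ otherwise. At $r=r_0$ we have $b-a\ge1/2>3\eta$.

Let $u\in(a+\eta,b-2\eta)$. The kernel $\kappa_{u;a,b}$ is continuous off finitely many horizontal and vertical lines. Across the segment $\{t=u,\ a<s<u-\eta\}$, it jumps from a positive value to a nonpositive one. Its other horizontal discontinuities lie at $t\in\{u+\eta,b\}$. Those of the reflected kernel lie at $t\in\{b,\ a+b-u,\ a+b-u-\eta\}$.

At $r=r_0$, choose distinct $u_1,u_2,u_3\in(a+\eta,b-2\eta)$ such that
$$
u_i\ne u_j+\eta\ \text{ for } i\ne j,\qquad u_i+u_j\notin\{a+b,\ a+b-\eta\}\ \text{ for all }i,j .
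$$
Of the three kernels defining $F(u_j;a,b)$, only the $i$th jumps across $t=u_i$. They are therefore linearly independent in $L^2(\mathcal T)$. So the Gaussian vector $\mathbf F(r)=(F(u_i;a,b))_{i\le3}$ is nondegenerate at $r_0$, and its density is uniformly bounded for $r$ in a small interval around $r_0$.

By Kolmogorov's criterion, $S$ is almost surely Hölder continuous of order $2/5$, and hence so is $\mathbf F$. A zero of $V_F$ in this interval is a zero of $\mathbf F$. If the Hölder constant of $\mathbf F$ is at most $M$, such a zero forces $|\mathbf F|\le MN^{-2/5}$ at one of $N$ equally spaced points. This has probability $O(N\cdot N^{-6/5})$. Letting $N\to\infty$ and then $M\to\infty$ proves (S.7).

**Step 3: Conclusion.** Under $\mathcal H_0$ we have $\widehat S_n=S_n$. Part 1 follows from Theorem 3.5(2), (S.6), (S.7) and the extended continuous mapping theorem. By (2.1),
$$
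\widetilde{\mathcal L}_n(ES_n)=0. \tag{S.8}
$$
Hence $R/(2n^3\sigma)=\widetilde{\mathcal L}_nS_n^\circ$, and part 2 follows in the same way from Theorem 3.5(1). $\square$

## S4. Proof of Theorem 3.7

Expand $Y_i^TY_j=X_i^TX_j+\mu_i^T\mu_j+\mu_i^TX_j+X_i^T\mu_j$. Every row and column of $A_n(a,b)$ is an interval. By Lemma S4, the contribution of the last two terms to $\widehat S_n$ is at most
$$
\frac4\sigma\max_{k\le n}\Big|\sum_{t\le k}\delta_n^TX_t\Big|=o_P(\sqrt{c_n}).
$$
Thus, uniformly on $[0,1]^2$,
$$
\widehat S_n=S_n+c_n\{f_\phi+o(1)\}+o_P(\sqrt{c_n}),\qquad f_\phi(a,b)=\tfrac12(b-a\vee\phi-\eta)_+^2 . \tag{S.9}
$$
For $\widetilde T_n$, (S.8) lets us replace $S_n$ by $S_n^\circ$. For $T_n$, the condition $\beta_n\to0$ does the same.

Adding $cf_\phi$ to $S$ amounts to adding $c\mathbf 1\{s>\phi\}\,ds\,dt$ to $d\mathbb W$. Hence $\mathcal Lf_\phi=\Delta$ and $\widetilde{\mathcal L}f_\phi=\widetilde\Delta$. By the Cameron–Martin theorem, $S+cf_\phi$ and $S$ have equivalent laws. So (S.7) also holds for $G+c\Delta$ and $\widetilde G+c\widetilde\Delta$. The case $c_n\to c$ now follows as in Section S3.

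Let $c_n\to\infty$, and take $k=\lfloor n\phi\rfloor$. The mean is constant on each side of $k$, so the denominator at $k$ does not involve $\delta_n$ and is $O_P(n^6\sigma^2)$. By (S.6) and (S.9), for fixed $b>\phi$,
$$
\frac{R(k;1,\lfloor nb\rfloor)}{2n^3\sigma c_n}\xrightarrow{P}\widetilde\Delta(\phi;0,b).
$$
Choose $b$ with $\phi+2\eta<b<\min(2\phi,1)$. On $\{s>\phi\}$, only the second term of $\kappa_{\phi;0,b}$ and the first term of its reflection contribute. This gives
$$
\widetilde\Delta(\phi;0,b)=\tfrac12(b-\phi-2\eta)^2\{(\phi-\eta)^2-(b-\phi-\eta)^2\}>0 .
$$
Hence $\widetilde T_n\to\infty$ in probability. For $T_n$, use $\Delta(\phi;0,1)=\frac12(\phi-\eta)^2(1-\phi-2\eta)^2>0$ instead. $\square$

## S5. Proof of Theorem 3.8

Put $\zeta=\sum_u(1+u)^{-1-\alpha}$. Then $\Gamma=\zeta^2I_p$ and $\sigma=\zeta^2\sqrt p$, so A.2 holds. Proposition 3.2(ii) gives A.1.

By dominated convergence, $j^{1+\alpha}\gamma(j)/p\to\zeta$ as $j\to\infty$. Let $\psi(x)=x^{-1-\alpha}$ and $\ell_n=\sqrt p\,n^{-\alpha}/\zeta$. Since $\eta>0$, Riemann sums give, uniformly in $(a,b)$,
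$$
ES_n(a,b)/\ell_n\to f^*(a,b):=\int_{\mathcal T}\mathbf 1\{s>a,\ t\le b\}\,\psi(t-s)\,ds\,dt .
$$

**Part 1.** Here $\beta_n=O(\ell_n)\to0$, so Theorem 3.6 applies. To see that $T(\eta)$ is not constant, take $\phi=1/2$. Each $\kappa_{r;a,b}$ integrates to zero, so $\Delta(u;0,\phi)=0$ and $\Delta(u;\phi,1)=0$ for all admissible $u$. Therefore, almost surely as $c\to\infty$,
$$
\Phi(G+c\Delta)\ge\frac{\{G(\phi;0,1)+c\Delta(\phi;0,1)\}^2}{V_G(\phi)}\to\infty .
$$
The laws of $\Phi(G+c\Delta)$ and $\Phi(G)$ are equivalent for each $c$. Hence $\Phi(G)$ is not essentially bounded.

**Part 2.** Here $\ell_n\to\infty$ and $c_n=o(\ell_n)$. Theorem 3.5(1) and (S.9) give $\widehat S_n/\ell_n\to f^*$ uniformly in probability. Put $B=\mathcal Lf^*$. Since $T_n$ is scale invariant, it converges in probability to $t^*=\Phi(B)<\infty$, provided that $V_B$ has no zero. For this it suffices to show that
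$$
\int_a^bB(r;a,b)\,dr>0\quad\text{whenever }b-a>3\eta .
$$

Write $B(r;a,b)$ as a fourfold integral, as in the definition of $D$. Order the four time points as $t_1<t_2<t_3<t_4$, with successive gaps $x,y,z$. Then $B(r;a,b)$ is twice the integral of
$$
\psi(x)+\psi(z)-\tfrac12\{\psi(y)+\psi(x+y)+\psi(y+z)+\psi(x+y+z)\}
$$
over $t_1>a$, $t_2\le r<t_3-\eta$, $t_4\le b$ and $x,z>\eta$. As $\psi$ is strictly decreasing, this integrand is strictly larger than $\{\psi(x)-\psi(y)\}+\{\psi(z)-\psi(y)\}$.

Integrating out $r$ and $t_1$ produces the weight $(y-\eta)w$ on $\{x,y,z>\eta\}$, where $w=(b-a-x-y-z)_+$. This weight is positive on a set of positive measure. Since $w$ is symmetric,
$$
\int(y-\eta)\,w\,\{\psi(x)-\psi(y)\}=\frac12\int(y-x)\,w\,\{\psi(x)-\psi(y)\}\ge0 .
$$
The same holds with $z$ in place of $x$, which proves the claim. $\square$

## S6. Proofs for Proposition 3.2 and Remark 3.4

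Fix weights with $\sum_j w_j^2\le1$, supported on $|j|>\tau$.

**Part (i).** If $u\vee v\le\tau$, then $X_0^{[u]}$ is independent of the whole family $(X_j^{[v]})_{|j|>\tau}$, because they involve disjoint innovations. The products $w_jX_0^{[u]T}X_j^{[v]}$ are then reverse martingale differences, and (S.1) gives $\theta(u,v)\le C\vartheta(u,v)$.

If $u\vee v>\tau$, the Cauchy–Schwarz inequality and (S.1) give
$$
\theta(u,v)\le2d_u\sup_w\Big\|\sum_jw_jX_j^{[v]}\Big\|_{2q}\le Cd_ud_v .
$$
These two bounds prove A.1. By orthogonality, $\gamma(j)=\sum_uEX_0^{[u]T}X_j^{[u+j]}$. Hence $\sigma\beta_n\le\sum_u\sum_{v>\tau}d_ud_v=o(\sigma)$.

**Part (ii).** We have $X_t^{[u]}=\sum_{a\le u}\Psi_a\xi_{t-a}^{[u-a]}$. For $a\le u$ and $b\le v$, put
$$
U=\xi_{-a}^{[u-a]},\qquad V=\sum_jw_j\xi_{j-b}^{[v-b]},\qquad A=\Psi_a^T\Psi_b .
$$
The pairs $(U_k,V_k)$ are centered and independent across $k$. They satisfy $\|U_k\|_{2q}\le\pi_{u-a}$ and, by (S.1), $\|V_k\|_{2q}\le C\pi_{v-b}$. Write
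$$
(U^TAV)^\circ=\sum_kA_{kk}(U_kV_k)^\circ+\sum_kU_k\sum_{l<k}A_{kl}V_l+\sum_lV_l\sum_{k<l}A_{kl}U_k .
$$
Applying (S.1) to the outer and inner sums bounds its $L^q$ norm by $C\|A\|_F\pi_{u-a}\pi_{v-b}$. Moreover, $\|A\|_F^2=\mathrm{tr}(\Psi_a\Psi_a^T\Psi_b\Psi_b^T)\le s_a^2s_b^2$. Thus
$$
\theta(u,v)\le C(s*\pi)_u(s*\pi)_v,
$$
where $*$ denotes convolution. We may enlarge $h$ so that $h\to\infty$. Then $\sum_u(s*\pi)_u=O(\sigma^{1/2})$ and $\sum_{u\ge2h}(s*\pi)_u=o(\sigma^{1/2})$. This gives A.1 with $2h$ in place of $h$.

**Part (iii).** Put $U=X_0^{[u]}$ and $V=\sum_jw_jX_j^{[v]}$. Let $\nabla_l$ denote the change caused by resampling the $l$th innovation sequence. Enlarge each $\epsilon_t$ by its resampled entry. With respect to these innovations, $\nabla_lX_t^{[u]}$ is the $u$th component of the causal process $\nabla_lX_t$. Hence, by Jensen's inequality and (S.1),
$$
\|U_k\|_{2q}\le\pi_u,\quad \|V_k\|_{2q}\le C\pi_v,\quad \|\nabla_lU_k\|_{2q}\le2(\pi_u\wedge\varrho_{k-l}),\quad\|\nabla_lV_k\|_{2q}\le C(\pi_v\wedge\varrho_{k-l}).
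$$

Reveal the innovation sequences one at a time. The resulting martingale differences of $U^TV$ have $L^q$ norm at most $\|\nabla_l(U^TV)\|_q$. Put $\bar\pi_u=\sum_l(\pi_u\wedge\varrho_l)$. Then (S.1), Hölder's inequality and Young's convolution inequality give
$$
\|(U^TV)^\circ\|_q^2\le C\sum_l\Big[\sum_{k=1}^p\big\{(\pi_u\wedge\varrho_{k-l})\pi_v+\pi_u(\pi_v\wedge\varrho_{k-l})\big\}\Big]^2\le Cp\,(\bar\pi_u\pi_v+\pi_u\bar\pi_v)^2 .
$$
Both $\pi$ and $\bar\pi$ are summable, and $\sqrt p=O(\sigma)$. So A.1 holds for any $h\to\infty$ with $h=o(n)$. $\square$

**Remark 3.4.** Take $q=4$, and let $M=E\epsilon_0^{\otimes4}$. In the setting of Theorem 4.4 of WZVS, the individual cumulants of orders $j=2,4$ are bounded. Their sums of squares are therefore $O(\sigma^j)$. The moment–cumulant formula gives
$$
\|M\|_F\le3\|\mathrm{Cov}(\epsilon_0)\|_F^2+\|\mathrm{cum}_4(\epsilon_0)\|_F\le C\sigma^2 .
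$$
The bounds on row and column sums imply $\|\Psi_u\|_{op}\le C\rho^u$. With $A=\Psi_u^T\Psi_v$,
$$
\vartheta(u,v)^4=\langle M,A^{\otimes4}M\rangle\le\|A\|_{op}^4\|M\|_F^2 .
$$
Thus $\vartheta(u,v)\le C\rho^{u+v}\sigma$. Also $d_u\le C\rho^u\sqrt p$, so
$$
\sum_{u\vee v>\tau}d_ud_v\le Cp\rho^\tau=O(\sigma\rho^{5\tau/6})=o(\sigma).
$$
In the setting of their Theorem 3.4, $X_t^{[u]}=0$ for $u\ge1$, and the same calculation gives $\vartheta(0,0)\le C\sigma$. $\square$

## S7. Proofs of auxiliary lemmas

**Proof of Lemma S1.** For a square integrable vector $Z$, put $\mathfrak n(Z)^2=\|EZZ^T\|_F=\|Z^TZ'\|_2$. We have
$$
\|EZV^T\|_F^2=E\{(Z^TZ')(V^TV')\}\le\mathfrak n(Z)^2\mathfrak n(V)^2 .
$$
Hence, for centered $Z$ and $V$,
$$
\|\mathrm{Cov}\,Z-\mathrm{Cov}\,V\|_F\le\mathfrak n(Z-V)\{\mathfrak n(Z-V)+2\mathfrak n(V)\}. \tag{S.10}
$$

For fixed $(u,v)$, the variables $X_{s+u}^{[u]T}X_{t+v}'^{[v]}$ are orthogonal as $(s,t)$ varies. So for a finitely supported real array $(e_{s,u})$, with $e_u=(\sum_se_{s,u}^2)^{1/2}$,
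$$
\mathfrak n\Big(\sum_{s,u}e_{s,u}X_{s+u}^{[u]}\Big)^2\le\sum_{u,v}e_ue_v\,\vartheta(u,v). \tag{S.11}
$$
Since $E|Z|^2\le\sqrt p\,\mathfrak n(Z)^2$, it follows that $M_s=\sum_uX_{s+u}^{[u]}$ converges in $L^2$ for each $n$. The $M_s$ are stationary reverse martingale differences. Thus $V=L^{-1/2}\sum_{s=1}^LM_s$ has covariance $\mathrm{Cov}\,M_0$.

Let $H\in\{h,\infty\}$ and $Z=L^{-1/2}\sum_{t=1}^L\sum_{u<H}X_t^{[u]}$. The coefficients of $Z-V$ are
$$
e_{s,u}=L^{-1/2}\big(\mathbf 1\{u<H,\ 1\le s+u\le L\}-\mathbf 1\{1\le s\le L\}\big).
$$
They satisfy $e_u^2\le2$ for all $u$, and $e_u^2\le2h/L$ for $u<h$. Passing to the $L^2$ limit in (S.11) gives
$$
\mathfrak n(Z-V)^2\le\frac{2h}L\sum_{u,v}\vartheta(u,v)+2\sum_{u\vee v\ge h}\vartheta(u,v).
$$
For fixed $n$ and $H=\infty$, let $L\to\infty$ and then $h\to\infty$. By (S.10), $\Gamma$ exists and equals $\mathrm{Cov}\,M_0$. Under A.1 with $h/L\to0$, the last bound is $o(\sigma)$ and $\mathfrak n(V)^2=\sigma$. A second use of (S.10) completes the proof. $\square$

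**Proof of Lemma S2.** Group the terms with $i-u<j-v$ by $i$, setting
$$
\xi_i=\sum_{j:\,(i,j)\in A,\ j-v>i-u}X_i^{[u]T}X_j^{[v]} .
$$
Each $X_j^{[v]}$ in this sum is $\mathcal G_{i-u+1}$-measurable. Each summand is therefore $\mathcal G_{i-u}$-measurable, with conditional mean zero given $\mathcal G_{i-u+1}$. So the $\xi_i$ are reverse martingale differences.

By stationarity and the definition of $\theta$,
$$
\|\xi_i\|_q^2\le\theta(u,v)^2\,\#\{j:(i,j)\in A\}.
$$
Now (S.1) gives $\|\sum_i\xi_i\|_q\le C\theta(u,v)(\#A)^{1/2}$. Grouping the terms with $i-u>j-v$ by $j$ gives the same bound with $\theta(v,u)$. $\square$

**Proof of Lemma S3.** This is a maximal inequality of the type in Móricz (1977); we include the dyadic argument. Pad the array with zeros so that the sides of $B$ are powers of two. Every box in $B$ is a disjoint union of dyadic boxes, with at most four of each shape.

At most $j+1$ shapes have volume $2^{-j}\#B$, and there are $2^j$ dyadic boxes of each such shape. The required norm is therefore at most
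$$
4\sum_{j\ge0}(j+1)\,2^{j/q}M(2^{-j}\#B)^{1/2}\le C_qM(\#B)^{1/2}.\qquad\square
$$

**Proof of Lemma S4.** Let $f_u$ be bounded functions of the innovations with $\|f_u\|_{q/(q-1)}\le1$, and put $y_u=E(f_uX_0^{[u]})$. By independence and Hölder's inequality,
$$
y_u^Ty_v=E\big(f_uf_v'\,X_0^{[u]T}X_0'^{[v]}\big)\le\vartheta(u,v).
$$
For every $H$, it follows that
$$
\sum_{u<H}E\big(f_u\,e^TX_0^{[u]}\big)\le\Big|\sum_{u<H}y_u\Big|\le\Theta(0)^{1/2}.
$$
Taking the supremum over the $f_u$ and over $H$ gives $\sum_u\|e^TX_0^{[u]}\|_q\le C\sigma^{1/2}$.

By (S.1), $\|\sum_{t\in I}e^TX_t\|_q\le C(\sigma\,\#I)^{1/2}$ for every interval $I$. Lemma S3 and the argument in Step 2 of Section S2 then show that the process
$$
x\mapsto(n\sigma)^{-1/2}\sum_{1\le t\le nx}e^TX_t
$$
is asymptotically uniformly equicontinuous in probability. For fixed $x>0$, Lemma S1 bounds its variance by $\|\Gamma\|_{op}/\sigma+o(1)$, which tends to zero by A.2. The process therefore converges to zero uniformly in probability. $\square$
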